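# The Exchange Rate between Explanations and Labels in Machine Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2018) showed that teaching with explanations can be arbitrarily faster than teaching with labels alone. We determine how far this separation extends in their two-stage learner model. Suppose a wrong label, explanation or decision discounts a hypothesis by a constant ν, ν_f or ν_g in (0,1). Then T plain labels from a pool of at least T examples, chosen in polynomial time, match the best t explained examples up to additive error t·ln(1/(ν_fν_g))/((1−ν)T). This holds for every hypothesis class and prior, and the constant is optimal. In the other direction, explanations can slow the same learner by an unbounded factor. When examples may be repeated, we find the worst-case asymptotic number of labels that replace one explained example, for every binary class and any two error targets below 1/2. The rate is exact for infinite VC dimension, and is otherwise determined by the star number up to one unit. For noise-free learners, suppose every target can be taught on every pool with t examples and L possible explanations. Then O((t/ε) log(L/ε)) labels achieve error ε, and this order is tight.

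## 1 Introduction

How many labeled examples does one explanation replace? Does the answer grow with the number of attributes, or with the difficulty of the concept? These questions decide whether the effort of producing explanations is well spent.

Chen et al. (2018) model a learner who first selects the relevant attributes of an example and then predicts its label. Their Proposition 1 motivates explanation-based teaching: the best label-only strategy can be arbitrarily worse than the best explanation-based one. Its proof uses an explanation that instantly isolates one attribute among infinitely many. The learners in their experiments are noise-tolerant and cannot be moved so abruptly. The proposition leaves open how much such learners can gain.

**Our contribution.** We give upper bounds on the gain, together with constructions that attain them.

First, for a learner with constant positive discounts, a label-only teacher comes within δ of the error of t explained examples using O(t/δ) labels, provided the pool contains that many. The bound is independent of the class, the prior and the number of attributes, and we find its best constant (Theorem 4 and Proposition 5). No bound holds in the opposite direction (Proposition 1).

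Second, we determine the worst-case asymptotic exchange rate of every binary class, allowing repeated examples and error targets below 1/2 (Theorem 6). There are three regimes, separated by whether the star number and the VC dimension are finite.

Third, we treat noise-free learners. If explanations work for all targets and pools, their worst-case value at error ε is Θ(ε⁻¹ log(L/ε)) labels each, where L is the number of possible explanations (Theorem 7).

## 2 Related Work

**Machine teaching.** Goldman & Kearns (1995) studied noise-free teaching. Singla et al. (2014) introduced the noise-tolerant learner used here, and Devidze et al. (2020) considered teachers with imperfect knowledge of it. Chen et al. (2018) and Mac Aodha et al. (2018) added explanations. The approximation guarantees of Singla et al. and Chen et al. compare a teacher with the optimum under the same kind of feedback, and depend on the prior probability of the target. We know of no earlier converse to the separation of Chen et al.

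**Learning from explanations.** Dasgupta et al. (2018), Pukdee et al. (2023) and Altabaa et al. (2025) quantify the benefit of feature feedback, explanation constraints and reasoning traces. In those settings no teacher optimizes the examples. Here both competitors do.

**Learning curves.** The closest technical precedent for Theorem 4 is the PAC-Bayesian analysis of Catoni (2007). For random examples it gives the same additive term, but multiplies the competitor's error by ln(1/ν)/(1−ν) > 1. Choosing the examples removes that factor. We do so by attaining the *annealed* learning curve, which is used as an approximation in statistical physics (Seung et al., 1992).

The star number, and its connection to minimal specifying sets, are due to Hanneke & Yang (2015). Theorem 7 uses the counting argument for compression schemes (Littlestone & Warmuth, 1986) and an ε-net lower bound of Pach & Tardos (2013).

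## 3 Problem Statement

### 3.1 Teaching set and hypothesis class

The pool is a list $x_1,\dots,x_m$ whose entries may coincide. Each example has attributes $\phi(x)$. An *attention function* $f$ maps an example to a subset of the attributes, called an explanation. A *decision function* $g$ maps attributes and an explanation to a label. A hypothesis is a pair $h=(f,g)$, which predicts $h(x)=g(\phi(x),f(x))$.

The prior $\mathbb P[h]=\mathbb P[f]\,\mathbb P[g]$ has finite support. A target $h^*=(f^*,g^*)$ in this support supplies the explanations $e_i=f^*(x_i)$ and labels $y_i=h^*(x_i)$. We write $\mathrm{err}(h)$ for the fraction of the pool that $h$ mislabels.

### 3.2 Teaching protocol and model of learner

A *lesson* is a set $S$ of pool indices. Let $M_h(S)$, $M_f(S)$ and $M_g(S)$ count the indices $i\in S$ with $h(x_i)\ne y_i$, with $f(x_i)\ne e_i$, and with $g(\phi(x_i),e_i)\ne y_i$, respectively. Following Chen et al. (2018), the posteriors after a label-only lesson and an explained lesson are

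$$
\mathbb P_{\rm lab}[h\mid S]\propto \mathbb P[h]\,\nu^{M_h(S)},\qquad
\mathbb P_{\rm exp}[h\mid S]\propto \mathbb P[h]\,\nu_f^{M_f(S)}\nu_g^{M_g(S)}.
$$

We assume $\nu,\nu_f,\nu_g\in(0,1)$, except in §6, where all three are zero and $0^0=1$. Throughout,

$$
\kappa=\nu_f\nu_g,\qquad \Lambda=\ln(1/\kappa),\qquad \lambda(z)=1-(1-\nu)z .
$$

### 3.3 Comparing explanations with labels

Let $E_{\rm lab}(T)$ be the least posterior expected error over label-only lessons of size at most $T$. Define $E_{\rm exp}(t)$ likewise for explained lessons. Let $\mathrm{OPT}_{\rm lab}(\epsilon)$ and $\mathrm{OPT}_{\rm exp}(\epsilon)$ be the least lesson sizes that achieve expected error at most $\epsilon$.

An explained lesson contains all the labels, so one might expect it to be at least as effective. It need not be, because it also penalizes hypotheses that are right for the wrong reason.

**Proposition 1.** *For every $\epsilon\in(0,1/3)$ and every $n$, there is an instance with three attributes in which $\mathrm{OPT}_{\rm lab}(\epsilon)\le\lceil \ln(1/\epsilon)/\ln(1/\nu)\rceil$ and $n<\mathrm{OPT}_{\rm exp}(\epsilon)<\infty$.*

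We next show that the gain from explanations, unlike this loss, is bounded.

## 4 The ALOE Algorithm

We need only one fact about explained lessons.

**Lemma 2.** *The posterior $Q$ after at most $t$ explained examples satisfies $Q\le\kappa^{-t}\mathbb P$, so $\mathrm{KL}(Q\|\mathbb P)\le t\Lambda$. If also $\mathbb E_Q[\mathrm{err}]\le\epsilon$, then $\mathbb P[\mathrm{err}\le\epsilon+\gamma]\ge\gamma\kappa^t$ for $0<\gamma\le1-\epsilon$.*

The error after a label-only lesson is $N(S)/Z(S)$, where

$$
N(S)=\sum_h\mathbb P[h]\,\nu^{M_h(S)}\mathrm{err}(h),\qquad Z(S)=\sum_h\mathbb P[h]\,\nu^{M_h(S)} .
$$

For a uniformly random $T$-element lesson $S$, define the *annealed error* $A_T=\mathbb E[N(S)]/\mathbb E[Z(S)]$.

**Lemma 3.** *For $1\le T\le m$ and every distribution $Q$ on hypotheses,*

$$
A_T\le \mathbb E_Q[\mathrm{err}]+\frac{\mathrm{KL}(Q\|\mathbb P)}{(1-\nu)T}.
$$

A random lesson need not achieve $A_T$, but a teacher can. Put $\Phi(I)=\mathbb E[N(S)-A_TZ(S)\mid S\supseteq I]$. Hypotheses with error below $A_T$ enter $\Phi$ with a negative sign, so minimizing $\Phi$ rewards leaving them undisturbed. We call the resulting method ALOE (Annealed Label-Only Examples).

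> **Algorithm 1: ALOE**
> Input: the labeled pool, the prior, $\nu$ and $T$.
> 1. Compute $A_T$ and set $I\leftarrow\emptyset$.
> 2. While $|I|<T$, add to $I$ an index $i\notin I$ minimizing $\Phi(I\cup\{i\})$.
> 3. Output $I$.

**Theorem 4.** *Let $1\le T\le m$. On rational, explicitly listed inputs, ALOE runs in polynomial time. On every instance, its label-only lesson has expected error at most*

$$
E_{\rm exp}(t)+\frac{t\Lambda}{(1-\nu)T}\qquad\text{for all }t\ge0\text{ simultaneously.}\tag{4.1}
$$

In particular, for $\delta>0$,

$$
\mathrm{OPT}_{\rm lab}(\epsilon+\delta)\le\Big\lceil\frac{\Lambda}{(1-\nu)\delta}\,\mathrm{OPT}_{\rm exp}(\epsilon)\Big\rceil
$$

whenever the right side is at most $m$. Unlike the guarantee for NOTES (Chen et al., 2018, Theorem 4), this does not involve $\mathbb P[f^*]\mathbb P[g^*]$. It pays an additive error $\delta$ instead.

The bound is attained by a variant of the feature-selection example of Chen et al., in which the dummy attributes are correlated with the label.

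**Proposition 5.** *For every $c<1$ there are an instance and integers $t\ge1$ and $1\le T\le m$ with*

$$
E_{\rm lab}(T)>E_{\rm exp}(t)+c\,\frac{t\Lambda}{(1-\nu)T}.
$$

*Every hypothesis in this instance reads one $\pm1$ attribute and outputs it or its negation.*

Lemma 2 needs only that each explained example multiplies each weight by a number in $[\kappa,1]$. Thus (4.1) also holds against untruthful explanations, and against graded discounts that are bounded below in this way. Example-dependent label discounts are treated after the proof of Theorem 4.

## 5 Exchange Rates for a Given Class

In this section a lesson may repeat examples, and mistakes are counted with multiplicity. Equivalently, the pool contains sufficiently many copies of each example.

Let $\mathcal C$ be a class of at least two binary classifiers. An instance is *over* $\mathcal C$ if its pool comes from the domain of $\mathcal C$ and every hypothesis agrees on the pool with a member of $\mathcal C$. The attributes, explanations and prior are otherwise unrestricted. For fixed $\epsilon<\epsilon'$, define

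$$
T_{\mathcal C}(t)=\sup\{\mathrm{OPT}_{\rm lab}(\epsilon'):\ \text{instances over }\mathcal C\text{ with }\mathrm{OPT}_{\rm exp}(\epsilon)\le t\}.
$$

A *star of size $n$* consists of $n$ points, a center $u\in\mathcal C$, and one leaf in $\mathcal C$ for each point. Among the $n$ points, each leaf differs from $u$ exactly at its own. The *star number* $\mathfrak s$ is the supremum of these sizes.

**Theorem 6.** *Let $0<\epsilon<\epsilon'<1/2$, and allow repeated examples.*

*(a) If $\mathcal C$ has infinite VC dimension, then*

$$
\lim_{t\to\infty}\frac{T_{\mathcal C}(t)}t=\frac{\Lambda}{\ln(\lambda(\epsilon)/\lambda(\epsilon'))}.
$$

*(b) If $\mathcal C$ has finite VC dimension, put $\sigma=\min\{\mathfrak s,\frac{1-\epsilon}{\epsilon'-\epsilon}\}$. Then*

$$
(\lceil\sigma\rceil-1)\frac{\Lambda}{\ln(1/\nu)}\le\liminf_{t\to\infty}\frac{T_{\mathcal C}(t)}t\le\limsup_{t\to\infty}\frac{T_{\mathcal C}(t)}t\le\sigma\,\frac{\Lambda}{\ln(1/\nu)}.
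$$

*If moreover $\mathfrak s<1/\epsilon'$, the limit exists and equals $\mathfrak s\Lambda/\ln(1/\nu)$.*

The rate therefore stays bounded as $\epsilon'\downarrow\epsilon$ exactly when the star number is finite. For other classes, the unbounded separation of Chen et al. persists under noise, but only as the allowed loss in accuracy vanishes.

For illustration, take $\nu=\nu_f=\nu_g=1/2$, $\epsilon=0.05$ and $\epsilon'=0.15$.

| Class | Star number | VC dimension | Labels per explained example |
|---|---|---|---|
| Thresholds on a line | 2 | finite | 4 |
| Halfspaces in any fixed dimension ≥ 2 | ∞ | finite | between 18 and 19 |
| Ensembles of arbitrarily many local linear models | ∞ | ∞ | about 26.3 |

## 6 Noise-Free Learners

Now let $\nu=\nu_f=\nu_g=0$, with binary labels. One bit of explanation can single out a favored target immediately, so we consider explanations that serve all targets.

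A *scheme* consists of a family of attention functions and a family of decision functions on a common domain. It is *$t$-teachable* if, for every finite pool and every target pair, there is an explained lesson of size at most $t$ after which all consistent pairs label the pool correctly.

**Theorem 7.** *Let $0<\epsilon<2^{-8}$.*

*(a) In a $t$-teachable scheme with at most $L$ possible explanations, every pool, target and prior satisfy $\mathrm{OPT}_{\rm lab}(\epsilon)=O\big(\frac t\epsilon\log\frac L\epsilon\big)$.*

*(b) For all $t\ge8$ and $L\ge16$, some $t$-teachable scheme with at most $L$ explanations has an instance with $\mathrm{OPT}_{\rm lab}(\epsilon)=\Omega\big(\frac t\epsilon\log\frac L\epsilon\big)$.*

*The implied constants are absolute.*

Explanations that select at most $s$ of $k$ attributes have $L\le(k+1)^s$. At fixed accuracy, their advantage in such a scheme is thus $O(s\log(k+1))$.

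## 7 Conclusion

For a learner with constant positive discounts, explanations save at most a factor $O(1/\delta)$ over labels once an additive error $\delta$ is allowed and the pool is large enough. They can cost an unbounded factor. The worst-case asymptotic saving is governed by the star number and by whether the VC dimension is finite. These results leave the exact rate within the one-unit interval of Theorem 6(b) undetermined, and they do not cover label discounts that depend on the hypothesis.

## 8 Proofs

***Proof of Proposition 1.*** Give an example with label $y\in\{\pm1\}$ the attributes $(y,y,-y)$. The only decision function returns the selected attribute. The attention functions $f^*,f_2,f_3$ always select the first, second and third attribute, and have prior odds $\nu_f^n:1:1$. Only $f_3$ causes label errors, and it errs everywhere.

After $j$ plain labels the expected error is at most $\nu^j$. After $j$ explained examples the odds are $\nu_f^n:\nu_f^j:\nu_f^j$. The error is then at least $1/3$ for $j\le n$, and tends to zero as $j$ grows. Take a sufficiently large pool. □

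***Proof of Lemma 2.*** Each likelihood lies in $[\kappa^t,1]$. Hence the normalizing constant is at least $\kappa^t$, which gives $Q\le\kappa^{-t}\mathbb P$ and the bound on KL. By Markov's inequality, $Q[\mathrm{err}\le\epsilon+\gamma]\ge\gamma/(\epsilon+\gamma)\ge\gamma$. □

***Proof of Lemma 3.*** Put $\theta=(1-\nu)T$. For a set $B$ of $j$ indices, let $J=|S\cap B|$ and $\psi(j)=\mathbb E[\nu^J]$. For $j<m$, adding a uniformly random new index to $B$ shows that

$$
\psi(j)-\psi(j+1)=(1-\nu)\,\mathbb E\Big[\nu^J\,\frac{T-J}{m-j}\Big]\ge(1-\nu)\,\psi(j)\,\frac{T-\mathbb E J}{m-j}=\frac\theta m\,\psi(j).
$$

The inequality is Chebyshev's association inequality, since both factors decrease in $J$. The last step uses $\mathbb EJ=Tj/m$. It follows that $r(z)=\psi(mz)e^{\theta z}$ is nonincreasing on $\{0,1/m,\dots,1\}$.

Let $G[h]\propto\mathbb P[h]e^{-\theta\,\mathrm{err}(h)}$. A second use of the association inequality gives

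$$
A_T=\frac{\mathbb E_G[\mathrm{err}\cdot r(\mathrm{err})]}{\mathbb E_G[r(\mathrm{err})]}\le\mathbb E_G[\mathrm{err}].
$$

For every $Q$,

$$
\theta\,\mathbb E_Q[\mathrm{err}]+\mathrm{KL}(Q\|\mathbb P)=\mathrm{KL}(Q\|G)-\ln\mathbb E_{\mathbb P}[e^{-\theta\,\mathrm{err}}].
$$

The left side is therefore minimized at $Q=G$, where it is at least $\theta\,\mathbb E_G[\mathrm{err}]$. Divide by $\theta$. □

***Proof of Theorem 4.*** We have $\Phi(\emptyset)=0$. For $|I|<T$, the value $\Phi(I)$ is the average of $\Phi(I\cup\{i\})$ over $i\notin I$. So $\Phi$ never increases during the algorithm, and the output satisfies $N(I)\le A_TZ(I)$. Since $Z(I)\ge\mathbb P[h^*]>0$, its error is at most $A_T$. Apply Lemmas 2 and 3, with $Q$ the posterior of an optimal explained lesson of size at most $t$.

Given $S\supseteq I$, the count $M_h(S)-M_h(I)$ is hypergeometric. Thus $A_T$ and $\Phi(I)$ are computable from explicit sums of at most $T+1$ terms per hypothesis. □

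*Example-dependent discounts.* Suppose example $i$ has label discount $\nu_i<1$, and repetitions are allowed. Let $c$ be the harmonic mean of the numbers $1-\nu_i$. Draw $T$ indices independently, choosing $i$ with probability $c/(m(1-\nu_i))$. The expected likelihood of $h$ is then $(1-c\,\mathrm{err}(h))^T$. The function $(1-cz)^Te^{cTz}$ is nonincreasing on $[0,1]$, so the same argument yields a lesson satisfying (4.1) with $c$ in place of $1-\nu$.

***Proof of Proposition 5.*** Fix $b\in(0,1/2)$ and $\gamma\in(0,1)$. For large $t$, take

$$
m=t^2,\qquad T=\big\lfloor(1-\gamma)t\Lambda/\ln(1/\lambda(b))\big\rfloor .
$$

One attribute equals the label $y_i\in\{\pm1\}$, and $f^*$ always selects it. For each $B\subseteq\{1,\dots,m\}$ there is another attribute, equal to $y_i$ for $i\in B$ and to $-y_i$ otherwise. The function $f_B$ always selects that attribute.

The prior odds of $f^*$ against all the $f_B$ together are $t\nu_f^t:1$. Among the $f_B$, each index belongs to $B$ independently with probability $b$. The decision function $g^*$ returns the selected attribute and $g^-$ returns its negation. Their prior odds are $t\nu_g^t:1$.

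Any $t$ explained examples change both odds to $t:1$. Hence $E_{\rm exp}(t)\le2/t$.

Now take a label-only lesson $S$ with $|S|\le T$. The pair $(f_B,g^-)$ errs exactly on $B$, so these pairs have average likelihood $\lambda(b)^{|S|}$. Therefore

$$
\mathbb P_{\rm lab}[h^*\mid S]\le t^2\kappa^t\lambda(b)^{-T}\le t^2\kappa^{\gamma t}.
$$

The other hypotheses form three groups: $\{(f_B,g^-)\}$, $\{(f_B,g^*)\}$ and $\{(f^*,g^-)\}$. Conditioned on these groups, an unseen example is mislabeled with probability $b$, $1-b$ and $1$, respectively. Thus

$$
E_{\rm lab}(T)\ge b\,(1-T/m)(1-t^2\kappa^{\gamma t})\longrightarrow b .
$$

Meanwhile $t\Lambda/((1-\nu)T)$ tends to $\ln(1/\lambda(b))/((1-\gamma)(1-\nu))$. The ratio of $b$ to this limit tends to 1 as $b,\gamma\to0$. □

The lower bounds in Theorem 6 use the following construction. It hides a distribution of good classifiers behind both stages of the learner.

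**Lemma 8.** *Fix a pool, a target $h^*\in\mathcal C$, a pool entry $x_\circ$, and a classifier $w\in\mathcal C$ that mislabels $x_\circ$. Let $\mu_0,\mu_1$ be finitely supported distributions on $\mathcal C$. Suppose the support of $\mu_0$ contains $h^*$, and all its members label $x_\circ$ correctly. Put $Z_j(S)=\mathbb E_{h\sim\mu_j}[\nu^{M_h(S)}]$. For every $t$ and $K>0$ there is an instance over $\mathcal C$ such that:*

1. *$E_{\rm exp}(t)\le\mathbb E_{\mu_0}[\mathrm{err}]+2/K$.*
2. *After any label-only lesson $S$, the learner's classifier is a mixture of the posterior of $\mu_0$, the posterior of $\mu_1$, and $w$. The first component has weight at most $K^2\kappa^tZ_0(S)/Z_1(S)$.*

*Proof.* Use two attributes, each of which identifies the example. Let $f^*$ always select the first and $f'$ the second, with prior odds $K\nu_f^t:1$. The decision function $g_{h,h'}$ returns $h(x)$ when the first attribute is selected and $h'(x)$ otherwise. Draw $h'$ from $\mu_1$. Independently, draw $h$ from $\mu_0$ or set $h=w$, with odds $K\nu_g^t:1$. The target pair is $(f^*,g_{h^*,h'})$ for any $h'$ in the support of $\mu_1$.

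Showing $x_\circ$ with its explanation $t$ times changes both odds to $K:1$ and does not reweight $\mu_0$. This proves the first claim. The prior on classifiers is proportional to

$$
K^2\kappa^t\mu_0+K\nu_f^t\,\delta_w+(1+K\nu_g^t)\,\mu_1,
$$

where $\delta_w$ is the point mass at $w$. This proves the second. □

***Proof of Theorem 6(a).*** *Upper bound.* Suppose $E_{\rm exp}(t)\le\epsilon$, and fix $0<\gamma<\epsilon'-\epsilon$. Let $S$ consist of $T$ independent uniform draws from the pool. By Lemma 2,

$$
\begin{aligned}
\mathbb E[N(S)-\epsilon'Z(S)]&=\sum_h\mathbb P[h]\,\lambda(\mathrm{err}(h))^T(\mathrm{err}(h)-\epsilon')\\
&\le\lambda(\epsilon')^T-\gamma\kappa^t(\epsilon'-\epsilon-\gamma)\,\lambda(\epsilon+\gamma)^T .
\end{aligned}
$$

This is nonpositive for some $T=t\Lambda/\ln(\lambda(\epsilon+\gamma)/\lambda(\epsilon'))+O(1)$, where the $O(1)$ term depends on neither $t$ nor the instance. Some lesson of that size then has error at most $\epsilon'$. Let $t\to\infty$ and then $\gamma\to0$.

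*Lower bound.* Fix $0<a<\epsilon$, $\epsilon'<b<1/2$ and $\gamma\in(0,1)$. Put $K=2/(\epsilon-a)$ and

$$
T=\big\lfloor(1-\gamma)t\Lambda/\ln(\lambda(a)/\lambda(b))\big\rfloor .
$$

The pool is a shattered set of $t^2+1$ points, one of which is $x_\circ$. Choose any target, and let $w$ err on the whole pool. Under $\mu_0$, the classifier is correct at $x_\circ$ and errs at each other point independently with probability $a$. Define $\mu_1$ in the same way with $b$. Lemma 8 gives an instance with $E_{\rm exp}(t)\le\epsilon$.

We claim that each additional label multiplies $Z_0/Z_1$ by at most $\lambda(a)/\lambda(b)$. Showing $x_\circ$ has no effect on this ratio. For any other point, already shown $r$ times, write

$$
p_r=\frac{p\nu^r}{1-p+p\nu^r}.
$$

One more copy multiplies the ratio by

$$
\frac{\lambda(a_r)}{\lambda(b_r)}=1+\frac{(1-\nu)(b_r-a_r)}{\lambda(b_r)}.
$$

The map $p\mapsto p_r$ has derivative $\nu^r/(1-p+p\nu^r)^2$. For $p\le1/2$ this is at most 1, because $1-p+p\nu^r\ge(1+\nu^r)/2\ge\nu^{r/2}$. Hence $b_r-a_r\le b-a$. Also $b_r\le b$, so $\lambda(b_r)\ge\lambda(b)$. The claim follows.

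After at most $T$ labels, the $\mu_0$ component therefore has weight at most $K^2\kappa^{\gamma t}$. In the other components, each unseen point other than $x_\circ$ is mislabeled with probability at least $b$. So

$$
E_{\rm lab}(T)\ge b\,\frac{t^2-T}{t^2+1}\,(1-K^2\kappa^{\gamma t}),
$$

which exceeds $\epsilon'$ for all large $t$. Thus $T_{\mathcal C}(t)>T$ for these $t$. Let $a\uparrow\epsilon$, $b\downarrow\epsilon'$ and $\gamma\to0$. □

***Proof of Theorem 6(b).*** *Upper bound.* Suppose $E_{\rm exp}(t)\le\epsilon$, and fix $0<\gamma<(\epsilon'-\epsilon)/4$. The uniform convergence theorem of Vapnik & Chervonenkis (1971) gives an integer $n$, depending only on $\gamma$ and the VC dimension, with the following property. For every pool and target, some list $W$ of $n$ pool entries satisfies

$$
|M_h(W)/n-\mathrm{err}(h)|\le\gamma\qquad\text{for all }h\in\mathcal C.
$$

There are at most $2^n$ mistake patterns on $W$. By Lemma 2, some set $\mathcal G$ of hypotheses with prior mass at least $2^{-n}\gamma\kappa^t$ shares one pattern with at most $(\epsilon+2\gamma)n$ mistakes. Delete these mistakes from $W$, and call the remaining list $U$.

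Call $h$ *bad* if $\mathrm{err}(h)>\epsilon'-\gamma$. If no hypothesis is bad, the empty lesson suffices. Otherwise, put $q=1-|U|/n\le\epsilon+2\gamma$. Every bad hypothesis mislabels a fraction of $U$ that is at least

$$
\frac{\epsilon'-2\gamma-q}{1-q}\ge\frac{\epsilon'-\epsilon-4\gamma}{1-\epsilon-2\gamma}=:\frac1{\sigma_\gamma}>0 .
$$

Let $U_0\subseteq U$ be a minimal subset on which every bad hypothesis makes a mistake. By minimality, each point of $U_0$ is the only mistake in $U_0$ of some bad hypothesis. These hypotheses form a star centered at $h^*$, so $|U_0|\le\mathfrak s$.

Put $\sigma'=\min\{\mathfrak s,\sigma_\gamma\}$. One of $U$ and $U_0$ is a list of length at most $n$ on which $\mathcal G$ makes no mistakes and every bad hypothesis errs on at least a $1/\sigma'$ fraction. Repeat this whole list until the lesson size $T$ first reaches

$$
\frac{\sigma'\ln(2^n\gamma^{-2}\kappa^{-t})}{\ln(1/\nu)}.
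$$

The bad hypotheses then have posterior mass at most $\nu^{T/\sigma'}/(2^{-n}\gamma\kappa^t)\le\gamma$, so the expected error is at most $\epsilon'$. The size is $\sigma't\Lambda/\ln(1/\nu)+O(1)$, uniformly over instances. Let $t\to\infty$ and then $\gamma\to0$.

*Lower bound.* Put $n=\lceil\sigma\rceil-1$, and assume $n\ge1$, since otherwise there is nothing to prove. Then $n+1\le\mathfrak s$ and $n<(1-\epsilon)/(\epsilon'-\epsilon)$. Choose a rational $a\in(0,\epsilon)$ such that $b=a+(1-a)/n>\epsilon'$.

Take a star with points $z_0,\dots,z_n$, center $u$ and leaves $u_0,\dots,u_n$. Let the target be the *leaf* $u_0$. Copies of $z_0$ form a fraction $a$ of the pool, and copies of each other $z_j$ form a fraction $(1-a)/n$. The center errs only at $z_0$, so it has error $a$. For $j\ge1$, the leaf $u_j$ errs at $z_0$ and $z_j$, so it has error $b$.

Fix $\gamma\in(0,1)$ and put $T=\lfloor(1-\gamma)nt\Lambda/\ln(1/\nu)\rfloor$. Apply Lemma 8 with $K=2/(\epsilon-a)$, $x_\circ=z_1$, $w=u_1$, and

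$$
\mu_0=(1-\nu^T)\,\delta_u+\nu^T\delta_{u_0},\qquad \mu_1=\text{uniform on }\{u_1,\dots,u_n\}.
$$

This gives $E_{\rm exp}(t)\le\epsilon$. Consider a label-only lesson with $r_j$ copies of $z_j$ and $\sum_jr_j\le T$. By Jensen's inequality,

$$
Z_0\le\nu^{r_0}+\nu^T\le2\nu^{r_0},\qquad Z_1=\frac{\nu^{r_0}}n\sum_{j\ge1}\nu^{r_j}\ge\nu^{r_0+T/n}.
$$

The $\mu_0$ component thus has weight at most $2K^2\kappa^t\nu^{-T/n}\le2K^2\kappa^{\gamma t}$. All other classifiers have error $b>\epsilon'$. Hence $E_{\rm lab}(T)>\epsilon'$ for all large $t$. Let $\gamma\to0$.

Finally, suppose $\mathfrak s<1/\epsilon'$, which implies $\sigma=\mathfrak s$. Use a star with $n=\mathfrak s$ points $z_1,\dots,z_n$ as the pool, and take its center $u$ as the target, with $\mu_0=\delta_u$. The same calculation applies with $a=0$, $r_0=0$ and $b=1/\mathfrak s>\epsilon'$. □

***Proof of Theorem 7(a).*** Let $\Pi(n)$ be the largest number of labelings that the scheme induces on $n$ points. On a fixed pool, two targets whose lessons have the same examples, explanations and labels must label the pool identically. Hence, for $n\ge t$,

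$$
\Pi(n)\le\sum_{j\le t}\binom nj(2L)^j\le(2eLn/t)^t .
$$

We use the following bound of Blumer et al. (1989). For $T\ge8/\epsilon$, the probability that $T$ independent examples leave a consistent classifier of error above $\epsilon$ is at most $2\Pi(2T)\,2^{-\epsilon T/2}$.

For $T=\lceil c\,(t/\epsilon)\log_2(L/\epsilon)\rceil$, this probability is at most $2\big(8ec\,(L/\epsilon)^{2-c/2}\big)^t$. That is below 1 for a large absolute constant $c$. So some lesson leaves only hypotheses of error at most $\epsilon$, whatever the prior. □

***Proof of Theorem 7(b).*** Put $\eta=4\epsilon$. We first build a base scheme with one decision function, a pool, and an all-negative target. We arrange that excluding all hypotheses of error at least $\eta$ requires $D=\Omega(\epsilon^{-1}\log(L/\epsilon))$ labels.

*Case $L\ge\epsilon^{-2}$.* Put $q=\lfloor1/(2\eta)\rfloor$ and $r=\lfloor\frac14\log_2L\rfloor$. The domain and pool consist of $q$ groups of $2r$ points. For every $r$-subset of a group, create an attribute that is positive exactly on that subset. Add an all-negative attribute. This makes at most $q4^r\le L$ attributes.

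Each attention function always selects one attribute, and the decision function returns it. The scheme is 1-teachable. Every non-target hypothesis has error $1/(2q)\ge\eta$, and excluding them all takes $r+1$ labels from each group. Take $D=q(r+1)$, which has the required order.

*Case $L<\epsilon^{-2}$.* We use Theorem 2 of Pach & Tardos (2013). For $\eta<2^{-6}$, it gives a finite set $X$ in the positive orthant of $\mathbb R^4$ with the following property. Any subset of $X$ that meets every box $\prod_j[0,\tau_j]$ containing at least $\eta|X|$ points of $X$ has size $\Omega(\eta^{-1}\log(1/\eta))$.

For $\tau\in\mathbb R^4$, let $f_\tau(x)=\{j:x_j>\tau_j\}$. The decision is positive exactly when the explanation is empty. There are 16 explanations. The scheme is 8-teachable: for each coordinate $j$, show the pool points with the largest $x_j\le\tau_j$ and the smallest $x_j>\tau_j$, when they exist. Take the pool $X$ and a target with negative thresholds. The quoted theorem supplies $D$, because $\log(L/\epsilon)\le3\log(1/\epsilon)$.

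*Combining copies.* Take $R=\lfloor t/8\rfloor$ disjoint copies of the base domain and pool. An attention function may act as any base attention function on each copy. The resulting scheme is $t$-teachable and has at most $L$ explanations.

A label-only lesson of size below $RD/2$ has fewer than $D$ examples in at least half of the copies. It therefore leaves a consistent hypothesis of error at least $\eta/2=2\epsilon$. Choose one hypothesis for each labeling of the pool with error at least $2\epsilon$. Give these hypotheses equal prior weight, and give the all-negative target a smaller positive weight. After any such lesson, the target has posterior probability below $1/2$, so the expected error exceeds $\epsilon$. Hence

$$
\mathrm{OPT}_{\rm lab}(\epsilon)\ge RD/2=\Omega\Big(\frac t\epsilon\log\frac L\epsilon\Big).\qquad\square
$$
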